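\documentclass[10pt]{amsart}
\usepackage{amssymb,paralist,tikz,parskip}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\Nb}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Prob}{\mathbf P}
\newcommand{\ta}{\tau_\alpha}
\newcommand{\tb}{\tau_\beta}
\DeclareMathOperator{\out}{out}

\begin{document}

\title[Schelling segregation with unequal intolerances]{The phase diagram of unperturbed Schelling segregation with unequal intolerances in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barmpalias, Elwes and Lewis-Pye established part of the phase diagram of the unperturbed Schelling model with switching agents and large neighbourhoods, in dimensions two and three. For an unbiased initial configuration, we determine the outcome for every pair of unequal intolerances and in every dimension $d\ge2$, including all critical lines. The system is static almost everywhere if both intolerances are at most $1/4$ or both are at least $3/4$. Otherwise the more tolerant type takes over almost everywhere. It takes over totally exactly when its own intolerance is at most $1/2$ and the other exceeds $1/2$. For any other initial density we determine the outcome outside a set of intolerances of measure zero, in terms of a variational nucleation cost.
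\end{abstract}
\maketitle

\section{Introduction}

In Schelling's model of segregation \cite{Sch}, individuals of two types occupy the nodes of a grid. Each wants a certain proportion of its neighbours, its \emph{intolerance}, to be of its own type. We study the open version of the model, in which an unhappy individual is replaced by one of the other type provided that the newcomer would be happy. The dynamics is \emph{unperturbed}: no other changes occur. The process then stops in one of very many absorbing states, and the problem is to describe that state.

Rigorous work on unperturbed models with large neighbourhoods began in one dimension with Brandt, Immorlica, Kamath and Kleinberg \cite{BIKK}. Barmpalias, Elwes and Lewis-Pye allowed the two types $\alpha,\beta$ to have different intolerances $\ta,\tb$, first on the ring \cite{BEL1}, and then in dimensions two and three from an unbiased start \cite{BEL}. The main theorems of \cite{BEL} say three things. Almost no node changes if both intolerances are below $1/4$, or both are above $3/4$. Every node ends as $\beta$ if $\tb<1/2<\ta$. Almost every node ends as $\beta$ if $\kappa<\ta<1/2$ and $\tb$ is less than $\ta$ by a definite margin, and there is a mirror statement above $1/2$. Here $\kappa\approx0.3652$ in two dimensions and $\kappa\approx0.3897$ in three. At $\ta=0.4$ the required margins are about $0.022$ and $0.082$.

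\subsection{Our contribution}

Theorem \ref{main} settles every scenario with $\ta\ne\tb$, in every dimension $d\ge2$. It improves on \cite{BEL} in three ways.
\begin{itemize}
\item The constant $\kappa$ is replaced by the optimal value $1/4$.
\item No margin is needed. Any fixed difference in intolerance decides the winner.
\item The critical lines are included. The system is still static at exactly $1/4$ and $3/4$, and we decide which part of the lines at $1/2$ gives total takeover.
\end{itemize}
Theorem \ref{maingen} treats an arbitrary initial density, which \cite{BEL1} did in one dimension.

To our knowledge, the results of \cite{BEL} were the best available for unequal intolerances in dimension at least two. Later papers concern a common intolerance $\tau$ and the size of the segregated regions. In the plane, Immorlica, Kleinberg, Lucier and Zadimoghaddam \cite{IKLZ} obtained exponential expected size for $\tau$ just below $1/2$. Omidvar and Franceschetti \cite{OF1,OF2} extended the range to $0.433<\tau<1/2$, and to $\tau>0.344$ for almost monochromatic regions. Holden and Sheffield \cite{HS} studied scaling limits at $\tau=1/2$. On the segment $1/4<\ta=\tb<3/4$, symmetry prevents either type from taking over after an unbiased start, and we make no further claim about that segment.

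\subsection{Related models}\label{related}

\subsubsection{Threshold voter systems}
With a common intolerance $\tau<1/2$, the model is essentially the threshold voter system with threshold $1-\tau$. Durrett and Steif \cite{DS} proposed, with supporting results, that its critical threshold is $3/4$ when $d>1$. So the value $1/4$ was anticipated there. In one dimension, Steif \cite{St} showed that the behaviour at the critical point differs from that on either side. In our setting the critical point is static.

\subsubsection{Bootstrap percolation}
If changes are allowed in one direction only, we obtain a bootstrap percolation. The closest work is that of Falgas-Ravry and Sarkar \cite{FS} on planar random geometric graphs. They show that a large infected ball spreads, leaving only small islands, on one side of a threshold corresponding to our $1/4$, and stalls on the other side. They also obtain a sufficient condition for nucleation from an optimisation over symmetric densities. Our growth step follows the same principle, as do the firewalls of \cite{BEL}. To decide a race between two types, however, we need matching upper and lower bounds for nucleation. We also use a continuum growth rule of the kind studied by Gravner and Griffeath \cite{GG}, and the merging of boxes from Aizenman and Lebowitz \cite{AL}.

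\subsubsection{Random fields}
On the critical lines we compare a random bulk term with a surface term, in the manner of Imry and Ma \cite{IM}. The planar estimate that we need is a weak form of one due to Leighton and Shor \cite{LS}; see also Talagrand \cite{Ta}, and Ding and Wirth \cite{DW}, who used it for the random field Ising model. We prove the form required here, without claiming it as new.

\subsection{The model}

Fix $d\ge2$. The nodes are the points of the torus $(\Z/n\Z)^d$. Initially they are independently of type $\alpha$ with probability $\rho\in(0,1)$, and of type $\beta$ with probability $\sigma=1-\rho$. The model of \cite{BEL} has $\rho=1/2$. The \emph{neighbourhood} of $u$ is $\Nb(u)=\{v:\|u-v\|_\infty\le w\}$, and its size is $N=(2w+1)^d$.

An $\alpha$ node $u$ is \emph{happy} if $\Nb(u)$ contains at least $\ta N$ nodes of type $\alpha$, and similarly for $\beta$ with $\tb$. Here $\ta,\tb\in[0,1]$. An unhappy node is \emph{hopeful} if changing its type would make it happy. The process runs in stages. Stage $s+1$ goes once through the nodes that were hopeful at the end of stage $s$, in some fixed order, and changes each one that is still hopeful at its turn. The choice of order plays no role below.

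An $\alpha$ node $u$ is hopeful exactly when the number of $\alpha$ nodes in $\Nb(u)$ is at most
\begin{equation}\label{k}
k_\alpha=\min\{\lceil\ta N\rceil-1,\ \lfloor(1-\tb)N\rfloor+1\}.
\end{equation}
Define $k_\beta$ symmetrically, and put
\[
a=\min\{\ta,1-\tb\},\qquad b=\min\{\tb,1-\ta\}.
\]
Then $|k_\alpha-aN|\le1$, $|k_\beta-bN|\le1$, $a+b\le1$ and $a-b=\ta-\tb$.

The process terminates. Indeed, take the number of pairs of distinct neighbouring $\alpha$ nodes, and subtract $k_\alpha-\frac12$ times the number of $\alpha$ nodes. Every change increases this quantity by at least $\frac12$.

\subsubsection{Behaviours of the model}
We use the terminology of \cite{BEL}. A \emph{scenario} fixes $d,\rho,\ta,\tb$. The phrase ``for $0\ll w\ll n$'' means that $w$ is sufficiently large, and that $n$ is sufficiently large in terms of $w$.

\begin{defin}[Behaviours]
An event holds \emph{in the limit} if, for each $\epsilon>0$, it has probability greater than $1-\epsilon$ for $0\ll w\ll n$. Let $u$ be a uniformly random node.
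\begin{enumerate}[(i)]
\item The scenario is \emph{static almost everywhere} if, in the limit, $u$ never changes type.
\item Type $\beta$ \emph{takes over almost everywhere} if, in the limit, the final type of $u$ is $\beta$.
\item Type $\beta$ \emph{takes over totally} if, in the limit, the final type of every node is $\beta$.
\end{enumerate}
\end{defin}

\subsubsection{Main theorems}
Every statement has a mirror image, obtained by exchanging $(\alpha,a,\rho)$ with $(\beta,b,\sigma)$.

\begin{thm}[The unbiased model]\label{main}
Let $d\ge2$, $\rho=1/2$ and $0\le\tb\le\ta\le1$.
\begin{enumerate}[(a)]
\item If $\ta\le1/4$ or $\tb\ge3/4$, the scenario is static almost everywhere.
\item If $\tb<\ta$, $\ta>1/4$ and $\tb<3/4$, then $\beta$ takes over almost everywhere.
\item Type $\beta$ takes over totally if and only if $\tb\le1/2<\ta$.
\end{enumerate}
\end{thm}

\begin{figure}[ht]
\centering
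\begin{tikzpicture}[scale=5,font=\footnotesize]
\fill[green!15] (0,0)--(1,0)--(1,1)--cycle;
\fill[red!15] (0,0)--(0,1)--(1,1)--cycle;
\fill[green!45] (.5,0) rectangle (1,.5);
\fill[red!45] (0,.5) rectangle (.5,1);
\filldraw[fill=gray!25,thick] (0,0) rectangle (.25,.25);
\filldraw[fill=gray!25,thick] (.75,.75) rectangle (1,1);
\draw (0,0) rectangle (1,1);
\draw[dotted,thick] (.25,.25)--(.75,.75);
\draw[thick] (1,.5)--(.5,.5)--(.5,1);
\draw[dashed] (0,.5)--(.5,.5)--(.5,0);
\filldraw[fill=white] (.5,.5) circle (.009);
\node at (.125,.125) {static}; \node at (.875,.875) {static};
\node at (.75,.25) {$\beta$ totally}; \node at (.25,.75) {$\alpha$ totally};
\node at (.375,.15) {$\beta$ a.e.}; \node at (.85,.625) {$\beta$ a.e.};
\node at (.15,.375) {$\alpha$ a.e.}; \node at (.625,.85) {$\alpha$ a.e.};
\foreach \x in {0.25,0.5,0.75} {\node[below] at (\x,0) {\x}; \node[left] at (0,\x) {\x};}
\node[below] at (1,0) {$\ta$}; \node[left] at (0,1) {$\tb$};
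\end{tikzpicture}
\caption{The phase diagram for $\rho=1/2$ and any $d\ge2$. Each shaded square contains its solid sides but not its dashed sides.}
\end{figure}

For general $\rho$ the winner is decided by a \emph{nucleation cost} $I_\rho(\theta)$, given in Definition \ref{cost} below. It is non-increasing in $\theta$, and $I_\rho(\theta\pm)$ denote its one-sided limits.

\begin{thm}[Arbitrary initial density]\label{maingen}
Let $d\ge2$ and $0<\rho<1$.
\begin{enumerate}[(a)]
\item The scenario is static almost everywhere if $a<\rho/2$ and $b<\sigma/2$, and also if $\ta\le\rho/2$ and $\tb\le\sigma/2$.
\item Suppose $b<1/2$. If $I_\rho(a-)<I_\sigma(b+)$, then $\beta$ takes over almost everywhere. This inequality holds, in particular, if $\rho\le1/2$ and $a/\rho>\max\{1/2,\,b/\sigma\}$.
\item If $a>1/2$, that is, if $\tb<1/2<\ta$, then $\beta$ takes over totally.
\end{enumerate}
A pair $(a,b)\in[0,1/2)^2$ that is not covered by these clauses or their mirror images lies on the boundary of $[0,\rho/2]\times[0,\sigma/2]$, or on a single non-decreasing curve. Hence the uncovered pairs $(\ta,\tb)\in[0,1]^2$ form a set of measure zero.
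\end{thm}

Clause (c) of Theorem \ref{maingen} needs only the argument of \cite{BEL}, and is included for completeness. In clause (b) of both theorems, the proof shows that a given node ends as $\alpha$ with probability at most $e^{-cN}$, for some $c>0$ depending on the scenario.

\subsection*{The nucleation cost}
Let $Q=[-\frac12,\frac12]^d$ and $h_\rho(p)=p\log\frac p\rho+(1-p)\log\frac{1-p}{1-\rho}$.

\begin{defin}[Profiles and erosion]\label{cost}
A \emph{$\rho$-profile} is a measurable function $\varphi:\R^d\to[0,\rho]$ that equals $\rho$ outside a bounded set. Its \emph{cost} is $\int h_\rho(\varphi)$. For $\theta\in\R$ put
\[
U_0=\emptyset,\qquad U_{j+1}=\Big\{x:\int_{(x+Q)\setminus U_j}\varphi<\theta\Big\}.
\]
The \emph{$\theta$-erosion} of $\varphi$ is $U=\bigcup_jU_j$. The profile is \emph{$\theta$-explosive} if $U=\R^d$. We let $I_\rho(\theta)$ be the infimum of the costs of the $\theta$-explosive $\rho$-profiles, with $\inf\emptyset=\infty$.
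\end{defin}

One should think of $\varphi$ as the local density of one type, and of $U$ as the region from which that type is driven out. The sets $U_j$ are open and increase with $j$. By monotone convergence,
\begin{equation}\label{fix}
x\in U\iff\int_{(x+Q)\setminus U}\varphi<\theta .
\end{equation}

\subsection{Further notation and terminology}
Distances and diameters refer to the $\ell_\infty$ norm unless stated otherwise, but balls and lengths of paths are Euclidean. We write $D(x,r)$ for the closed ball of radius $r$ about $x$, and $\Lambda(r)=[-r,r]^d$. Boxes have sides parallel to the axes. The symbol $|\cdot|$ denotes cardinality or volume, as appropriate. For $S\subset\Z^d$, we let $\partial S$ be the set of nearest-neighbour edges of $\Z^d$ with exactly one end in $S$. The positive constants $c,C$ may change from line to line. They may depend on the scenario, but not on $w$ or $n$. Terms $o(1)$ tend to zero as $w\to\infty$. Since $n\gg w$, a region whose size depends only on $w$ can be treated as part of $\Z^d$.

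\subsection{Overview of the proof}
Section \ref{secA} proves clause (a) of both theorems. In \cite{BEL} a node is protected by a stable disc of radius $O(w)$, and that argument needs a strict inequality. At the critical value, a node changes once it retains no more than about half of its expected number of like neighbours. We list the changing nodes in order and count edges. If a large region is converted, the count balances up to boundary terms, so almost every node must change with exactly the largest permitted number of like neighbours. But two neighbouring nodes with the same like neighbours cannot both do so. Such \emph{twins} have density $\exp(-\Theta(w^{d-1}))$, and we control the fluctuations of the count on a scale large enough to see them.

Section \ref{secB} proves clause (b). We work in a region large enough to contain a seed from which a growing ball of $\beta$ nodes develops, but too small to contain such a seed for $\alpha$. The difficulty is that $\alpha$ might spread without ever forming a large ball. Lemma \ref{slide} removes it: any erosion that travels far through typical territory becomes explosive after a small increase of the threshold. So the growth of $\alpha$ is confined to bounded islands. Since $d\ge2$, the ball of $\beta$ nodes can be steered around them.

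Section \ref{secC} proves clause (c). Two technical proofs are deferred to Section \ref{defer}.

\section{The proof of clause (a) of Theorems \ref{main} and \ref{maingen}}\label{secA}

Put $\mu=\rho(N-1)$.

\begin{prop}[Staticity up to the critical value]\label{static}
Suppose that $k_\alpha-1\le\mu/2$ for all large $w$. Then, in the limit, a uniformly random node is not an initially $\alpha$ node that later changes type.
\end{prop}

Both clauses (a) follow from this proposition and its mirror image, once we check the hypothesis using \eqref{k}. It is clear if $a<\rho/2$. If $\ta\le\rho/2$, then $k_\alpha-1<\rho N/2-1<\mu/2$. If $\rho=1/2$ and $\tb\ge3/4$, then $k_\alpha-1\le\lfloor N/4\rfloor\le(N-1)/4=\mu/2$, because $N$ is odd.

We need the following estimate, which is proved in Section \ref{defer}.

\begin{lem}[Weight against perimeter]\label{perim}
Let $(X_z)$, $z\in\{0,\dots,L-1\}^d$, be random variables such that
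\begin{equation}\label{subg}
\Prob\Big(\Big|\sum_zg_zX_z\Big|>t\|g\|_2\Big)\le2e^{-t^2}
\end{equation}
for all real vectors $g$ and all $t>0$. Put $\lambda=(\log L)^{4/5}$ if $d=2$, and $\lambda=C_d\sqrt{\log L}$ with a suitable constant $C_d$ if $d\ge3$. With probability tending to $1$ as $L\to\infty$, uniformly over such families, every $S\subset\{0,\dots,L-1\}^d$ satisfies $|\sum_{z\in S}X_z|\le\lambda|\partial S|$.
\end{lem}

\subsubsection*{Blocks, districts and twins}
Let $A$ be the set of initially $\alpha$ nodes. Make $A$ a graph by joining distinct nodes at distance at most $w$. Put $\xi(u)=\mu-\deg u$ for $u\in A$, and $\xi(u)=0$ otherwise. Then $\xi(u)$ has mean zero. For a set of nodes $F$, write $\xi(F)=\sum_{u\in F}\xi(u)$.

Call $u$ and $u+e_1$ \emph{twins} if both lie in $A$ and $\Nb(u)\cap A=\Nb(u+e_1)\cap A$. This has probability $q=\rho^2\sigma^{2(2w+1)^{d-1}}$. Set
\[
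\ell=\lceil1/q\rceil,\qquad L=\ell^{d+1},\qquad\text{so that}\qquad\log L=O(N^{1-1/d}).
\]
A \emph{block} is a cube of nodes of side $\lfloor w/2\rfloor$. Any two nodes of $A$ in the same block, or in blocks sharing a face, are joined. Let $W$ be a cube made of $L^d$ blocks, indexed by $\{0,\dots,L-1\}^d$. Divide it into cubical \emph{districts} of $\ell^d$ blocks each. Put $c_0=5^{-d}\rho$.

\begin{defin}[Regularity]
We say that $\mathtt{Regular}(W)$ holds if:
\begin{enumerate}
\item every block of $W$ contains at least $c_0N$ nodes of $A$;
\item $|\xi(u)|\le c_0N/8$ for every $u\in W$;
\item every district contains a pair of twins, together with their neighbourhoods;
\item every set $S$ of blocks of $W$ satisfies $|\sum_{B\in S}\xi(B)|\le\frac14c_0^2N^2|\partial S|$.
\end{enumerate}
\end{defin}

\begin{lem}[Likely regularity]\label{likelyreg}
The event $\mathtt{Regular}(W)$ has probability $1-o(1)$.
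\end{lem}

\begin{proof}
A block has $(4^{-d}+o(1))N$ nodes. By the Chernoff bound, (1) or (2) fails at a given block or node with probability at most $e^{-cN}$. This suffices, since $|W|=e^{o(N)}$.

A district contains at least $c\ell^2$ disjoint translates of $\Nb(u)\cup\Nb(u+e_1)$. So (3) fails there with probability at most $e^{-c\ell^2q}\le e^{-c\ell}$. There are only $\ell^{d^2}$ districts.

For (4) we use the bounded differences inequality \cite{McD}. It states that if changing the $v$th of finitely many independent variables changes a function $G$ by at most $c_v$, then $\Prob(|G-\mathbf EG|>s)\le2\exp(-2s^2/\sum c_v^2)$. Take $G=\sum_Bg_B\xi(B)$. Changing the initial type of $v$ changes $\xi(B)$ by at most $2N$, and only if $B$ meets $\Nb(v)$. Each neighbourhood meets at most $C$ blocks, and each block meets at most $CN$ neighbourhoods. Hence $\sum c_v^2\le CN^3\|g\|_2^2$, and the variables $X_B=\xi(B)/(CN^{3/2})$ satisfy \eqref{subg} for a suitable $C$.

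In Lemma \ref{perim} we have $\lambda=O(N^{2/5})$ if $d=2$, and $\lambda=O(N^{1/2-1/(2d)})$ if $d\ge3$. In both cases $\lambda N^{3/2}=o(N^2)$, which gives (4).
\end{proof}

\begin{lem}[Few changes]\label{few}
Let $F$ be the set of nodes of $A\cap W$ that ever change type. If $k_\alpha-1\le\mu/2$ and $\mathtt{Regular}(W)$ holds, then $|F|\le CN^2\ell^{-1}|W|$.
\end{lem}

\begin{proof}
Let $E$ be the number of edges between $F$ and $(A\cap W)\setminus F$. Let $t$ be the number of districts in which every node of $A$ belongs to $F$.

Order $F$ by the time of first change. For $u\in F$, let $\out(u)$ be the number of nodes of $\Nb(u)\cap A$ that are neither $u$ nor earlier elements of $F$. If $\Nb(u)\subset W$, all these nodes are still of type $\alpha$ when $u$ first changes. In that case $\out(u)\le k_\alpha-1\le\mu/2$. At most $CNL^{d-1}$ nodes of $W$ have $\Nb(u)\not\subset W$, and for them we use $\out(u)\le N$.

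If twins $u,v$ both lie in $F$, with $u$ earlier, then $\out(v)\le\out(u)-1$. By (3), therefore,
\[
\sum_{u\in F}\out(u)\le\frac\mu2|F|-t+CN^2L^{d-1}.
\]
The left side counts each edge that meets $F$ exactly once, so it is at least $\frac12(\sum_{u\in F}\deg u+E)$. Thus
\begin{equation}\label{count}
E+2t\le\xi(F)+CN^2L^{d-1}.
\end{equation}

Next we bound $\xi(F)$. Put $n_B=|A\cap B|$ and $f_B=|F\cap B|/n_B$. Then
\begin{equation}\label{split}
\xi(F)=\sum_B\sum_{u\in A\cap B}\xi(u)\big(\mathbf 1_F(u)-f_B\big)+\sum_Bf_B\,\xi(B).
\end{equation}
Exactly $n_B^2f_B(1-f_B)$ of the edges counted by $E$ lie inside $B$. By (1) and (2), the first term of \eqref{split} is at most
\[
\frac{c_0N}8\sum_B2n_Bf_B(1-f_B)\le\frac E4 .
\]
Write $B\sim B'$ if the two blocks share a face. The number of edges counted by $E$ between such blocks is
\[
n_Bn_{B'}\big(f_B(1-f_{B'})+f_{B'}(1-f_B)\big)\ge c_0^2N^2|f_B-f_{B'}|.
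\]
Apply (4) to $S_r=\{B:f_B>r\}$ and integrate over $r\in[0,1]$. With the sum below taken over unordered pairs, the second term of \eqref{split} is at most
\[
\frac{c_0^2N^2}4\int_0^1|\partial S_r|\,dr\le\frac{c_0^2N^2}4\Big(\sum_{B\sim B'}|f_B-f_{B'}|+2dL^{d-1}\Big)\le\frac E4+CN^2L^{d-1}.
\]
So \eqref{count} gives $E+t\le CN^2L^{d-1}$.

By (1), the nodes of $A$ in any one district span a connected graph. A district that meets $F$ is therefore counted by $t$, or contains an edge counted by $E$. There are $(L/\ell)^d$ districts, so the proportion that meet $F$ is at most $CN^2\ell^d/L=CN^2/\ell$.
\end{proof}

We have $N^2/\ell\to0$. By Lemmas \ref{likelyreg} and \ref{few}, $\mathbf E|F|/|W|=o(1)$ uniformly in the position of $W$. Averaging over all positions proves Proposition \ref{static}.

\section{The proof of clause (b) of Theorems \ref{main} and \ref{maingen}}\label{secB}

\subsubsection*{Properties of erosion}
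We repeatedly use the bound $|(x+Q)\setminus(y+Q)|\le d\|x-y\|_\infty$.

\begin{lem}[Large balls]\label{ball}
\
\begin{enumerate}[(i)]
\item For each $\gamma<1/2$ there are $R>0$ and $\delta\in(0,1)$ such that $|(x+Q)\cap D|>\gamma$ whenever $D$ is a ball of radius at least $R$ and $x$ is within Euclidean distance $\delta$ of $D$.
\item For each $\theta>\rho/2$ there is $R$ such that every $\rho$-profile whose $\theta$-erosion contains a ball of radius $R$ is $\theta$-explosive.
\end{enumerate}
\end{lem}

\begin{proof}
If $x\in D$, then $D$ contains a ball of radius $R/2$ with $x$ on its boundary. As $R\to\infty$, the volume of the part of $x+Q$ in this ball tends to $1/2$, uniformly in its direction. Moving $x$ by $\delta$ loses at most $d\delta$. This proves (i).

For (ii), choose $\gamma<1/2$ with $\rho(1-\gamma)<\theta$. By (i) and \eqref{fix}, if the erosion contains $D(x,r)$ with $r\ge R$, then it contains $D(x,r+\delta)$.
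\end{proof}

\begin{lem}[Sliding]\label{slide}
Given $\sigma$ and $\theta_1<\theta_2$, there is an integer $K\ge1$ with the following property. If the $\theta_1$-erosion of a $\sigma$-profile $\psi$ contains a point $x$ such that $\psi=\sigma$ on $x+\Lambda(K)$, then $\psi$ is $\theta_2$-explosive.
\end{lem}

\begin{proof}
We may take $x=0$. Let $U\subset V$ be the $\theta_1$-erosion and the $\theta_2$-erosion.

Suppose first that $\theta_1<\sigma/2$. Choose $\gamma<1/2$ with $\sigma\gamma>\theta_1$, take $R$ from Lemma \ref{ball}(i), and let $K\ge R$. By induction, $D(0,R)$ is disjoint from every $U_j$. So the hypothesis of the lemma is never satisfied.

Otherwise $\theta_2>\sigma/2$. Put $\eta=(\theta_2-\theta_1)/d$. We claim that
\[
\big(U\cap\Lambda(K-j)\big)+\Lambda(j\eta)\subset V\qquad(0\le j\le K).
\]
This is clear for $j=0$. Assume it for some $j<K$, and let $y\in U\cap\Lambda(K-j-1)$ and $v\in\Lambda(j\eta)$. Since $y+Q\subset\Lambda(K-j)$, the set $V$ contains $(U\cap(y+Q))+v$. Using $\psi\le\sigma$, with equality on $y+Q$, we get
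\[
\int_{(y+v+Q)\setminus V}\psi\le\sigma|(y+Q)\setminus U|=\int_{(y+Q)\setminus U}\psi<\theta_1.
\]
Moving $v$ by at most $\eta$ increases the left side by at most $\theta_2-\theta_1$. So \eqref{fix} gives the claim for $j+1$.

Taking $j=K$ shows that $\Lambda(K\eta)\subset V$. For large $K$, Lemma \ref{ball}(ii) finishes the proof.
\end{proof}

The next lemma is proved in Section \ref{defer}.

\begin{lem}[Properties of $I_\rho$]\label{Iprop}
\
\begin{enumerate}[(i)]
\item The function $I_\rho$ is non-increasing. It is infinite for $\theta\le\rho/2$ and zero for $\theta>\rho$. On $(\rho/2,\rho)$ it is finite, positive and strictly decreasing.
\item If $\rho\le1/2$, $b<1/2$ and $a/\rho>\max\{1/2,b/\sigma\}$, then $I_\rho(a-)<I_\sigma(b+)$.
\item Consider the pairs $(a,b)\in[0,1/2)^2$ outside $[0,\rho/2]\times[0,\sigma/2]$ that satisfy neither $I_\rho(a-)<I_\sigma(b+)$ nor $I_\sigma(b-)<I_\rho(a+)$. They lie on a single non-decreasing curve.
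\end{enumerate}
\end{lem}

The hypotheses of Theorem \ref{main}(b) give $a>\max\{1/4,b\}$, and hence $b<1/2$. So by (ii), that clause is a special case of Theorem \ref{maingen}(b). Part (iii) gives the closing assertion of Theorem \ref{maingen}, since the map $(\ta,\tb)\mapsto(a,b)$ is an isometry on each side of the line $\ta+\tb=1$. For the rest of this section we assume that
\[
b<1/2\qquad\text{and}\qquad I_\rho(a-)<I_\sigma(b+).
\]

\subsubsection*{Choosing the constants}
Place a given node at the origin, and divide all coordinates by $2w+1$. Then $\Nb(u)$ is the set of nodes in $u+Q$. The following choices are made in order, and none depends on $w$.

\begin{enumerate}
\item Choose $\epsilon>0$ and real numbers $J,J'$ with
\[
I_\rho(a-3\epsilon)<J<J'<I_\sigma(b+3\epsilon).
\]
Lemma \ref{Iprop}(i) then gives $a-3\epsilon>\rho/2$ and $b+3\epsilon\le\sigma$.
\item Choose $\gamma\in(b,1/2)$ with $\rho(1-\gamma)<a-3\epsilon$. Take $R,\delta$ from Lemma \ref{ball}(i).
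\item Choose an $(a-3\epsilon)$-explosive $\rho$-profile $\varphi$ of cost less than $J$, with sets $U_j$ as in Definition \ref{cost}. By compactness, $D(0,R)\subset U_{j_0}$ for some $j_0$.
\item Take $K$ from Lemma \ref{slide} with $\theta_1=b+2\epsilon$ and $\theta_2=b+3\epsilon$. Put $K_1=K+R+4$.
\item Tile $\R^d$ by half-open cubes of side $1/m$, called \emph{cells}. Take the integer $m>4d/\epsilon$ so large that, for every convex subset of a translate of $Q$, the cells meeting its boundary have total volume less than $\epsilon/4$.
\item Put $M=\lceil J'm^d/h_\rho(\rho+\epsilon)\rceil$ and $\Delta=4K_1M$.
\end{enumerate}
We also need three quantities that depend on $w$:
\[
L=\lceil e^{JN/d}\rceil,\qquad T=j_0+\lceil7d\Delta L/\delta\rceil,\qquad L'=3L+T+1.
\]
Note that $L'\le CL$. From now on $w$ is assumed to be large.

Each cell $Y$ contains $(1+o(1))Nm^{-d}$ nodes. Let $p_Y$ be the proportion of them that are initially $\alpha$. Call $Y$ \emph{heavy} if $p_Y>\rho+\epsilon$, and let its \emph{cost} be $m^{-d}h_\rho(p_Y)$. Call $z\in\Z^d$ a \emph{seed} if every cell $Y$ meeting $z+\Lambda(R+j_0+K_1+\Delta)$ satisfies
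\[
p_Y\le\epsilon+m^d\int_Y\varphi(x-z)\,dx.
\]
Since $\varphi\le\rho$, none of these cells is then heavy.

\begin{defin}[Typical vicinity]
We say that $\mathtt{Typical}$ holds if:
\begin{enumerate}
\item there is a seed in $\Lambda(L)$;
\item every family of heavy cells meeting $\Lambda(L')$ whose union has diameter at most $2\Delta$ has total cost less than $J'$.
\end{enumerate}
\end{defin}

This event depends only on the initial types in $\Lambda(L'+1)$.

\begin{lem}[Likely typicality]\label{likelytyp}
The event $\mathtt{Typical}$ fails with probability at most $e^{-cN}$.
\end{lem}

\begin{proof}
Recall that a binomial variable with parameters $r,\rho$ takes a possible value $pr$ with probability between $(r+1)^{-1}e^{-rh_\rho(p)}$ and $e^{-rh_\rho(p)}$.

Let $J_0<J$ be the cost of $\varphi$. By the lower bound and Jensen's inequality on each cell, a given $z$ is a seed with probability at least $e^{-(J_0+o(1))N}$. There are at least $cL^d\ge ce^{JN}$ points $z\in\Lambda(L)$ for which these events are independent. So (1) fails with probability at most $\exp(-e^{cN})$.

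There are at most $CL^d$ families of cells to consider in (2), each of bounded size. For each family, the values $p_Y$ can be chosen in at most $N^C$ ways. A choice of total cost at least $J'$ has probability at most $e^{-(J'-o(1))N}$. So (2) fails with probability at most $e^{-(J'-J-o(1))N}$.
\end{proof}

\subsubsection*{Islands}
Assume that $\mathtt{Typical}$ holds. Start with the closures of the heavy cells meeting $\Lambda(L')$. Whenever two of the current boxes are at distance at most $3K_1$, replace them by the smallest box containing both. Call the boxes that remain at the end \emph{islands}.

A box built from $i$ cells has diameter at most $i/m+3K_1(i-1)\le4K_1i$. No box is ever built from more than $M$ cells. Indeed, the first such box would be built from at most $2M$ cells, whose union would have diameter at most $2\Delta$ and whose total cost would exceed $J'$. Consequently each island has diameter at most $\Delta$, and its heavy cells have total cost less than $J'$. Distinct islands are more than $3K_1$ apart.

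Call a node \emph{safe} if it lies in $\Lambda(3L)$ at distance more than $K+1$ from every island.

\begin{lem}[Confinement]\label{confine}
During the first $T$ stages, no safe node changes from $\beta$ to $\alpha$.
\end{lem}

\begin{proof}
For an island $P$, let $\psi_P$ equal $1-p_Y$ on each heavy cell $Y$ from which $P$ was built, and equal $\sigma$ elsewhere. As $h_\sigma(1-p)=h_\rho(p)$, this is a $\sigma$-profile of cost less than $J'$. So it is not $(b+3\epsilon)$-explosive. By Lemma \ref{slide}, its $(b+2\epsilon)$-erosion $V_P$ lies within distance $K$ of $P$.

Call an initially $\beta$ node \emph{lost} once it has changed type. We prove the following by induction on $s\le T$: if a node of $\Lambda(L'-s)$ is lost by the end of stage $s$, then its whole cell lies in some $V_P$. The case $s=0$ is empty.

Let $u\in\Lambda(L'-s-1)$ become lost during stage $s+1$. At most one island $P$ is within distance $K+1$ of $u$. Put $\psi=\psi_P$ and $V=V_P$. If there is no such island, put $\psi\equiv\sigma$ and let $V=\emptyset$, which is the $(b+2\epsilon)$-erosion of this profile.

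Consider the cells contained in $u+Q$. On each of them $\psi\le1-p_Y+\epsilon$. By induction, any of them that contains a node lost by the end of stage $s$ lies in $V$. In the others, every initially $\beta$ node is still $\beta$ at the end of stage $s$. At that time $u$ is hopeful, so there are at most $k_\beta$ such nodes. Allowing for the cells that meet the boundary of $u+Q$, we obtain
\[
\int_{(u+Q)\setminus V}\psi\le b+\epsilon+\epsilon/4+o(1).
\]
Replacing $u$ by another point of its cell adds at most $d/m<\epsilon/4$, so the integral stays below $b+2\epsilon$. By \eqref{fix}, the cell of $u$ lies in $V$. In particular $V\neq\emptyset$, so $P$ exists. This completes the induction.

Now let $v$ be safe. Then $v+Q$ meets no heavy cell and contains no node lost by the end of stage $T$. Throughout the first $T$ stages, $\Nb(v)$ therefore contains at least $(\sigma-\epsilon-\epsilon/4-o(1))N>k_\beta$ nodes of type $\beta$. So $v$ is never a hopeful $\beta$ node during this time.
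\end{proof}

\subsubsection*{Creating and moving a firewall}
Adapting the term from \cite{BEL}, we say that there is a \emph{firewall at} $x\in\R^d$ if all nodes in $D(x,R)$ are of type $\beta$. A convex subset of $u+Q$ of volume $v$ contains $(v+o(1))N$ nodes, uniformly. So by Lemma \ref{ball}(i), each node of a firewall has at least $(\gamma-o(1))N>k_\beta$ nodes of the firewall in its neighbourhood. Hence \emph{a firewall is permanent}, even after stage $T$.

The \emph{sea} is the set of points at distance at least $K_1$ from every island.

\begin{lem}[Firewalls]\label{fire}
\
\begin{enumerate}[(i)]
\item A seed $z\in\Lambda(L)$ lies in the sea, and there is a firewall at $z$ at the end of stage $j_0$.
\item Let $x\in\Lambda(2L)$ lie in the sea, and let $\|x-y\|_2\le\delta$. If there is a firewall at $x$ at the end of stage $s<T$, then there is one at $y$ at the end of stage $s+1$.
\end{enumerate}
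\end{lem}

\begin{proof}
(i) Every island contains a heavy cell and has diameter at most $\Delta$. So every island is at distance at least $R+j_0+K_1$ from $z$. Thus $z$ is in the sea, and all nodes of $z+\Lambda(R+j_0)$ are safe.

We show by induction on $j\le j_0$ that, at the end of stage $j$, every node of $z+\Lambda(R+j_0-j)$ whose cell meets $z+U_j$ is of type $\beta$. The case $j=0$ is empty. Let $u\in z+\Lambda(R+j_0-j-1)$, and suppose that its cell contains a point $x\in z+U_{j+1}$. By induction and Lemma \ref{confine}, from the end of stage $j$ to the end of stage $j+1$, every $\alpha$ node of $\Nb(u)$ was initially $\alpha$ and lies in a cell disjoint from $z+U_j$. Since $z$ is a seed, the proportion of $\alpha$ nodes in $\Nb(u)$ during this time is at most
\[
\int_{(u-z+Q)\setminus U_j}\varphi+\frac{5\epsilon}4+o(1)\le\int_{(x-z+Q)\setminus U_j}\varphi+\frac{3\epsilon}2+o(1)<a-\epsilon.
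\]
So if $u$ is of type $\alpha$ at the end of stage $j$, it is hopeful then and at its turn, and it changes. If it is of type $\beta$, it stays so because it is safe. This completes the induction, and the case $j=j_0$ gives the firewall.

(ii) Let $u\in D(y,R)$. All nodes of $\Nb(u)$ are safe, and $u+Q$ meets no heavy cell. From the end of stage $s$ to the end of stage $s+1$, every $\alpha$ node of $\Nb(u)$ was therefore initially $\alpha$ and lies outside $D(x,R)$. We apply Lemma \ref{ball}(i), allowing for the cells that meet the boundary of $u+Q$ or of $(u+Q)\cap D(x,R)$. The proportion of $\alpha$ nodes in $\Nb(u)$ is at most
\[
(\rho+\epsilon)(1-\gamma)+\epsilon/2+o(1)<a-\epsilon .
\]
As in (i), $u$ is of type $\beta$ at the end of stage $s+1$.
\end{proof}

For an island $P$, let $P^+$ be the box of points within distance $K_1$ of $P$. These boxes have diameter at most $2\Delta$, they are more than $K_1$ apart, and their boundaries lie in the sea.

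\begin{lem}[Eventual conversion]\label{convert}
If $\mathtt{Typical}$ holds, every node of $\Lambda(L)$ whose final type is $\alpha$ lies in one of the boxes $P^+$.
\end{lem}

\begin{proof}
Let $u\in\Lambda(L)$ be a node in the sea, and let $z\in\Lambda(L)$ be a seed. The segment from $z$ to $u$ meets at most $1+2L/K_1\le L$ of the boxes $P^+$. Since $d\ge2$, any two points on the boundary of such a box are joined within the boundary by a path of length at most $6d\Delta$: go to a corner, follow edges, and cross one more face. Replace each passage through a box by such a path.

We obtain a path from $z$ to $u$ of length at most $2dL+6d\Delta L\le7d\Delta L$, lying in the sea and in $\Lambda(2L)$. By Lemma \ref{fire}, a firewall forms at $z$ and advances along the path by $\delta$ at each stage. So there is a firewall at $u$ by the end of stage $T$, and it is permanent.
\end{proof}

The origin can lie in a box $P^+$ only if a heavy cell meets $\Lambda(2\Delta+1)$. By the Chernoff bound, this has probability at most $e^{-cN}$. Together with Lemmas \ref{likelytyp} and \ref{convert}, this shows that the given node ends as $\alpha$ with probability at most $e^{-cN}$. Clause (b) of both theorems follows.

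\section{The proof of clause (c) of Theorems \ref{main} and \ref{maingen}}\label{secC}

\subsubsection*{The proof of Theorem \ref{maingen}(c)}
We repeat the argument of \cite{BEL}, using the rescaled coordinates of Section \ref{secB}. If $a>1/2$ then $b\le1-a<1/2$. Apply Lemma \ref{ball}(i) with $\gamma\in(1-a,1/2)$. A ball of radius $R$ consisting of $\beta$ nodes is then permanent. Every $\alpha$ node within Euclidean distance $\delta$ of it is hopeful, whatever the other types may be. Such a ball therefore spreads over the whole torus. For fixed $w$, one is present initially with probability tending to $1$ as $n\to\infty$.

\subsubsection*{Necessity in Theorem \ref{main}(c)}
Suppose that $\ta\le1/2$ or $\tb>1/2$. By \eqref{k}, $k_\alpha\le(N-1)/2$ for large $w$. In the original coordinates, let $H$ be the finite set of points of $\Z^d$ of the form
\[
\sum_{v\in\{-w,\dots,w\}^d}t_vv,\qquad t_v\in[-1,1].
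\]
If $u\in H$ and $v\in\{-w,\dots,w\}^d$, then $u+v$ or $u-v$ lies in $H$, according to the sign of $t_v$. So $|\Nb(u)\cap H|\ge(N+1)/2>k_\alpha$ for all $u\in H$. A translate of $H$ that is initially all $\alpha$ therefore never changes. For fixed $w$, such a translate exists with probability tending to $1$ as $n\to\infty$. So $\beta$ does not take over totally.

\subsubsection*{Sufficiency in Theorem \ref{main}(c)}
Suppose that $\tb\le1/2<\ta$. When $\tb=1/2$, a ball of $\beta$ nodes need not invade a region that is entirely $\alpha$, so the argument of \cite{BEL} does not apply. However, \eqref{k} gives $k_\alpha\ge(N+1)/2$ for large $w$, and the hypotheses of Section \ref{secB} hold. We use the coordinates of that section, in which the torus has side $n'=n/(2w+1)$. For a node $z$, let $\mathtt{Typical}(z)$ be the event $\mathtt{Typical}$ with $z$ as origin.

Suppose that the final configuration contains an $\alpha$ node $u$. Let $\mathcal C$ be its component in the graph that joins neighbouring $\alpha$ nodes of this configuration. If $\mathcal C$ lay within distance $n'/4$ of $u$, we could order it lexicographically in local coordinates. Its first node would have at most $(N+1)/2$ nodes of type $\alpha$ in its neighbourhood, and would be hopeful. This is impossible in the final configuration. So $\mathcal C$ contains a path from $u$ to a node at distance more than $n'/4$.

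It follows that $\mathtt{Typical}(z)$ fails for every node $z$ within distance $L/2$ of $\mathcal C$. Indeed, $\mathcal C$ contains a path of diameter at least $L/2-1$ inside $z+\Lambda(L)$, whereas Lemma \ref{convert} would confine this path to a single box of diameter at most $2\Delta$.

Fix a product grid $Z$ of nodes whose gaps in each coordinate are between $L/2$ and $L$. Join points of $Z$ at distance at most $2L$. This graph has degree at most $9^d$. Replace each node of the long path in $\mathcal C$ by a nearest point of $Z$, and erase loops. For large $n$ we obtain a self-avoiding path of $r=\lfloor n'/(16L)\rfloor$ points of $Z$, at each of which $\mathtt{Typical}$ fails.

Since $L'\le CL$, any $r$ points of $Z$ include at least $r/C$ points at mutual distance greater than $2L'+2$. The events at these points are independent. By Lemma \ref{likelytyp}, the probability that any $\alpha$ node survives is therefore at most
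\[
n^d\big(9^de^{-cN/C}\big)^r .
\]
For each sufficiently large $w$, this tends to $0$ as $n\to\infty$. So $\beta$ takes over totally.

\section{Deferred proofs}\label{defer}

\subsection{The proof of Lemma \ref{perim}}
Put $X_z=0$ for all other $z\in\Z^d$. In this proof, constants depend only on $d$.

\subsubsection*{The case $d\ge3$}
The dyadic cubes of $\Z^d$ have only $O(L^d)$ distinct intersections with the index set. By \eqref{subg}, with probability tending to $1$, every dyadic cube of side $2^j$ has $X$-sum at most $C2^{jd/2}\sqrt{\log L}$ in absolute value, for every $j\ge0$.

Let $f=\mathbf 1_S$, and let $f_j$ be obtained by averaging $f$ over each dyadic cube of side $2^j$. Then
\[
\|f_j-f\|_1\le2^{-jd}\sum_{\|v\|_\infty<2^j}\|f(\cdot+v)-f\|_1\le C2^j|\partial S|.
\]
The function $f_j-f_{j+1}$ is constant on dyadic cubes of side $2^j$. Also $f_0=f$, and $f_j\to0$ pointwise. Hence
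\[
\Big|\sum_{z\in S}X_z\Big|\le C\sqrt{\log L}\sum_{j\ge0}2^{-jd/2}\|f_j-f_{j+1}\|_1\le C\sqrt{\log L}\,|\partial S|\sum_{j\ge0}2^{j(1-d/2)}.
\]
The series converges because $d\ge3$.

\subsubsection*{The case $d=2$}
We use polygonal approximation, following the idea of \cite{LS}. For a measurable set $U\subset\R^2$, put $X(U)=\sum_zX_z|U\cap(z+[0,1]^2)|$. The coefficients of $X(U)-X(U')$ lie in $[-1,1]$, and their absolute values sum to at most $|U\triangle U'|$. So \eqref{subg} gives
\begin{equation}\label{incr}
\Prob\big(|X(U)-X(U')|>t|U\triangle U'|^{1/2}\big)\le2e^{-t^2}.
\end{equation}

The oriented boundary of $S+[0,1]^2$ splits into simple closed lattice curves of total length $|\partial S|$. Almost everywhere, the indicator of $S+[0,1]^2$ is a signed sum of the indicators of their interiors. It therefore suffices to bound $|X(\operatorname{int}\Gamma)|$ by $\lambda|\Gamma|$ for every simple closed lattice curve $\Gamma$ in $[0,L]^2$, where $|\Gamma|$ is its length.

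Let $p=\lceil2\log_2(L+1)\rceil$, and choose $r\le p$ with $|\Gamma|\le2^r<2|\Gamma|$. By repeating vertices, write $\Gamma$ as a closed walk of $2^r$ steps, each of length at most $1$. For $0\le j\le r$ put $s_j=2^{r-j}$. Let $\Gamma_j$ be the closed polygon through every $s_j$th vertex of the walk. It has $2^j$ edges, each of length at most $s_j$. Let $\Gamma_j'$ be obtained by moving each vertex to a nearest point of $(s_j/p)\Z^2$. Let $O_j$ and $O_j'$ be the sets of points about which $\Gamma_j$ and $\Gamma'_j$ have odd winding number. Up to null sets, $O_0'=\emptyset$ and $O_r'=\operatorname{int}\Gamma$.

We first bound the area of $O_j'\triangle O_{j+1}'$. Let $\mathcal E_j\in[0,1]$ be the sum of the squared edge lengths of $\Gamma_j$, divided by $2^js_j^2$. In passing to $\Gamma_{j+1}$, the $i$th edge of $\Gamma_j$ is replaced by two edges, with vectors $x_i$ and $y_i$. By the parallelogram law,
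\[
\delta_j:=\mathcal E_{j+1}-\mathcal E_j=2^{-j}s_j^{-2}\sum_i\|x_i-y_i\|_2^2.
\]
Thus $\delta_j\ge0$ and $\sum_j\delta_j\le1$. The set $O_j\triangle O_{j+1}$ is covered by the triangles with sides $x_i,y_i$, and the $i$th triangle has area at most $s_j\|x_i-y_i\|_2$. By the Cauchy--Schwarz inequality, $|O_j\triangle O_{j+1}|\le2^js_j^2\sqrt{\delta_j}$. Moreover $O_j\triangle O_j'$ lies within distance $s_j/p$ of $\Gamma_j$, so its area is at most $C2^js_j^2/p$. Therefore
\begin{equation}\label{area}
|O_j'\triangle O_{j+1}'|\le C2^js_j^2\big(\sqrt{\delta_j}+1/p\big).
\end{equation}

Next we count polygons. Given $r$ and $j$, the first vertex of $\Gamma_j'$ has at most $(CLp)^2$ possible positions, and each later vertex has at most $(Cp)^2$ given the previous one. So there are at most $\exp(C(p+2^j\log p))$ possible pairs $(\Gamma_j',\Gamma_{j+1}')$. Apply \eqref{incr} to each pair. With probability at least $1-2p^2e^{-p}$, all pairs, for all $j<r\le p$, satisfy
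\[
|X(O_{j+1}')-X(O_j')|\le C(p+2^j\log p)^{1/2}\,|O_j'\triangle O_{j+1}'|^{1/2}.
\]
On this event we sum over $j$. We use \eqref{area}, the identity $2^js_j=2^r$, and H\"older's inequality in the form $\sum_{j<r}\delta_j^{1/4}\le p^{3/4}$. This gives
\[
|X(\operatorname{int}\Gamma)|\le C2^r\sum_{j<r}\big(2^{-j/2}\sqrt p+\sqrt{\log p}\big)\big(\delta_j^{1/4}+p^{-1/2}\big)\le C|\Gamma|\,p^{3/4}\sqrt{\log p}.
\]
For large $L$ this is at most $(\log L)^{4/5}|\Gamma|$. \qed

\subsection{The proof of Lemma \ref{Iprop}}

\subsubsection*{Proving (i)}
The erosion increases with $\theta$, so $I_\rho$ is non-increasing. For $\theta>\rho$ the constant profile is explosive, and its cost is zero.

Any $\rho$-profile equals $\rho$ on some closed half-space. If $\theta\le\rho/2$, induction shows that this half-space is disjoint from every $U_j$. So $I_\rho(\theta)=\infty$.

Let $\rho/2<\theta<\rho$. By Lemma \ref{ball}(ii), a profile that vanishes on a sufficiently large cube is explosive, so $I_\rho(\theta)<\infty$. An explosive profile has $U_1\ne\emptyset$, so its mean over some translate of $Q$ is less than $\theta$. By Jensen's inequality, $I_\rho(\theta)\ge h_\rho(\theta)>0$.

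Finally, let $\varphi$ be $\theta$-explosive and let $0<s<1$. The profile $(1-s)\varphi+s\rho$ is at most $\varphi+s$. By induction on $j$, its sets $U_j$ at threshold $\theta+s$ contain those of $\varphi$ at threshold $\theta$, so it is $(\theta+s)$-explosive. Convexity of $h_\rho$ now gives
\[
I_\rho(\theta+s)\le(1-s)I_\rho(\theta).
\]
Hence $I_\rho$ is strictly decreasing on $(\rho/2,\rho)$.

\subsubsection*{Proving (ii)}
Put $t=\rho/\sigma\le1$. If $\psi$ is a $\theta$-explosive $\sigma$-profile, then $t\psi$ is a $t\theta$-explosive $\rho$-profile. Relative entropy is jointly convex in its two arguments and vanishes when both are $0$, so $h_{t\sigma}(tp)\le th_\sigma(p)$. Hence $I_\rho(t\theta)\le I_\sigma(\theta)$ for all $\theta$.

The hypotheses allow us to choose $\max\{b,\sigma/2\}<\theta<\theta'<\min\{\sigma,a/t\}$. By (i),
\[
I_\rho(a-)\le I_\rho(t\theta')\le I_\sigma(\theta')<I_\sigma(\theta)\le I_\sigma(b+).
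\]

\subsubsection*{Proving (iii)}
It suffices to show that no two such pairs $(a,b)$ and $(a',b')$ have $a<a'$ and $b>b'$. If they did, monotonicity and the assumption on the two pairs would give
\[
I_\rho(a+)\ge I_\rho(a'-)\ge I_\sigma(b'+)\ge I_\sigma(b-)\ge I_\rho(a+).
\]
So $I_\rho$ would be constant on $(a,a')$ and $I_\sigma$ would be constant on $(b',b)$, with the same value. If this value is infinite, then (i) gives $a'\le\rho/2$ and $b\le\sigma/2$, so $(a,b)$ lies in the excluded rectangle. If it is finite, then (i) gives $a\ge\rho$ and $b'\ge\sigma$. This contradicts $a+b'<1$. \qed

\end{document}
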